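# Necessary and Sufficient Conditions for Global Optimality in Order-Preserving Partial Differential Systems with a Hamiltonian Convex in the State

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum principle for a partial differential system is known to be sufficient when the derived Hamiltonian is concave in the state. We treat the case in which it is convex. We assume a scalar state, a compact control set, an operator with positive resolvent, barriers for the state and the adjoint function, and either Filippov's convexity condition or a compactness condition. An admissible pair is then globally optimal if and only if it maximizes a Lagrangian whose multiplier is a nondecreasing function of the state. For uniformly elliptic and parabolic equations with homogeneous Dirichlet or Neumann conditions and no boundary payoff, we obtain a limiting pointwise form of this condition and show that the occupation measure relaxation has no gap. For a family of elliptic problems in two or more dimensions, these conclusions hold for all data exactly when the payoff is convex or concave.

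**Key words:** optimal control, distributed parameter systems, maximum principle, global optimality, occupation measures

## 1. Introduction

The subject of this paper is the problem

$$\max J(x,u)=\int_\Omega F(x,u,t)\,d\omega \tag{1.1}$$

subject to

$$Ax=f(x,u,t),\qquad u(t)\in K. \tag{1.2}$$

Here $x$ is scalar, $K$ is compact, and $A$ is a linear operator whose domain carries the boundary conditions. The Hamiltonian and the derived Hamiltonian are

$$H(x,u,\lambda,t)=F+\lambda f,\qquad H^0(x,\lambda,t)=\max_{u\in K}H(x,u,\lambda,t).$$

Derzko, Sethi and Thompson [8] obtained a maximum principle for such problems. Following Arrow [3], they showed that it is sufficient when $H^0$ is concave in $x$. That hypothesis often fails. If $f$ and $F$ are affine in $x$, for instance, then $H^0$ is a maximum of affine functions and is convex. With a convex $H^0$ the maximum principle can have solutions that are not optimal.

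We give a condition for the convex case that is both necessary and sufficient for global optimality. The adjoint function must extend to a function $\ell(x,t)$, nondecreasing in $x$, such that the given pair maximizes

$$\int_\Omega\big[F+\ell(x,t)(f-Ax)\big]\,d\omega$$

with the state equation dropped (Theorems 1 and 2). The sufficient condition of [8] corresponds to an $\ell$ independent of $x$.

Necessity requires a positive resolvent and the hypotheses of Section 3. It applies to second order elliptic and parabolic operators and to transport operators, but not to all the operators considered in [8]. For uniformly elliptic and parabolic operators, Theorem 3 gives a pointwise criterion in terms of a sequence of smooth functions of $(x,t)$. Theorem 4 shows that both criteria can fail when $H^0$ is neither convex nor concave.

Necessary conditions for distributed systems are treated in [18]. Global conditions that avoid concavity include the supporting function condition [17], bounds on the adjoint function [1], and the verification functions of Krotov [14] and Klötzler [11]. These are sufficient conditions. For ordinary differential equations, Vinter [21] proved that sequences of verification functions also give a necessary condition.

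For partial differential equations the corresponding question is whether the occupation measure relaxation has a gap. It was raised by Korda, Henrion and Lasserre [12]. There is no gap for convex problems [10], for scalar first order problems convex in the gradient [13], or for a given semilinear parabolic equation [16]. Vogt and Lellmann [22] use monotone multipliers for functionals of the Laplacian and prove a one-sided bound. We know of no earlier exactness theorem covering the nonconvex control of second order equations considered here.

Two earlier ideas underlie the proof. One is the duality of Toland [20] and Auchmuty [5] for Lagrangians convex in each variable separately. The other is monotone rearrangement, as used in scalar and submodular relaxations [6, 13, 19]. We connect them by showing that the dual variable can be chosen to increase with the state. No monotonicity or submodularity in the control is assumed.

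The class treated includes bilinear harvesting and advertising models, production with increasing returns, and the control of a diffusing pest with logistic growth and linear damage.

## 2. Preliminaries

Let $(\Omega,\omega)$ be a finite complete measure space, and let $(\cdot,\cdot)$ be the inner product of the real space $L^2(\Omega)$. We assume:

**(A)** There is $c_0\ge0$ such that, for $c>c_0$, the operator $R_c=(A+c)^{-1}$ exists on $L^2$, preserves nonnegativity, and has norm at most $1/(c-c_0)$.

Then $A$ is closed and densely defined, $cR_c\to I$ strongly as $c\to\infty$, and the adjoint $A'$ also satisfies (A).

For $y,g\in L^2$ we write $Ay\le g$ if $(A'\zeta,y)\le(\zeta,g)$ for all $0\le\zeta\in D(A')$. Taking $\zeta=R_c'\phi$ with $\phi\ge0$ shows that this implies $y\le R_c(g+cy)$. Reverse inequalities, and inequalities for $A'$, are defined in the same way.

One example is the age-structured operator $\partial_1+\partial_2$ on a rectangle with zero inflow data. Our main examples are the following.

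**Diffusion operators.** Let $\mathcal O\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $\mathcal E$ be $H_0^1(\mathcal O)$ (Dirichlet case) or $H^1(\mathcal O)$ (Neumann case). Let $a(t)$ and $b(t)$ be bounded and measurable, with $a$ uniformly positive definite. Put

$$Ax=\partial_\tau x-\operatorname{div}(a\nabla x)+b\cdot\nabla x. \tag{2.1}$$

In the parabolic case $t=(\tau,\xi)\in\Omega=(0,T)\times\mathcal O$, and $\nabla$ acts on $\xi$. The domain $D(A)$ consists of the $x\in L^2(0,T;\mathcal E)\cap H^1(0,T;\mathcal E^*)$ with $x(0)=0$ and $Ax\in L^2$ in the weak sense. Elements of $D(A')$ lie in the same space and vanish at $\tau=T$. In the elliptic case $\Omega=\mathcal O$, and everything referring to $\tau$ is omitted.

The energy estimate and the weak maximum principle give (A). The resolvent is compact by the Rellich and Aubin–Lions theorems. For $\zeta\in D(A')$ and $y\in L^2(0,T;\mathcal E)$, Green's formula reads

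$$(A'\zeta,y)=\int_\Omega\big[-y\,\partial_\tau\zeta+a\nabla y\cdot\nabla\zeta+\zeta\, b\cdot\nabla y\big]\,d\omega, \tag{2.2}$$

where the first term is a duality pairing.

We shall use the following result [4, Chapter 6].

**Minimax Theorem.** *Let $\mathcal C$ be a convex subset of a Hausdorff topological vector space, and let $\mathcal D$ be a convex set. Let $L:\mathcal C\times\mathcal D\to\mathbb R$ be convex and lower semicontinuous in its first variable and concave in its second. Suppose that $L(\cdot,d)$ has compact sublevel sets for some $d$. Then $\min_{\mathcal C}\sup_{\mathcal D}L=\sup_{\mathcal D}\inf_{\mathcal C}L$.*

The next two lemmas are the classical monotone iteration and a form of Kato's inequality (compare [2]).

**Lemma 1.** *Let $z_-\le z_+$ be bounded and measurable. Let $g(z,t)$ be bounded, measurable in $t$, and uniformly Lipschitz in $z\in[z_-(t),z_+(t)]$. If $Az_-\le g(z_-,\cdot)$ and $Az_+\ge g(z_+,\cdot)$, then $Az=g(z,\cdot)$ has a least solution $z\in D(A)$ between $z_-$ and $z_+$. This solution is nondecreasing in $g$. The same holds for $A'$.*

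*Proof.* For large $c$, the map $z\mapsto R_c(g(z,\cdot)+cz)$ preserves order and maps the order interval into itself. Its iterates from $z_-$ increase to its least fixed point. Ordered functions $g$ give ordered iterates when a common $c$ is used. ∎

**Lemma 2.** *Let $y_1,\dots,y_M\in D(A)$, $Y=\max_i y_i$ and $v\in L^2$. Suppose that for almost every $t$ there is an $i$ with $Y(t)=y_i(t)$ and $v(t)=(Ay_i)(t)$. Then $AY\le v$. With a minimum in place of the maximum, $AY\ge v$.*

*Proof.* At such a point, positivity of $R_c$ gives

$$cAR_cY=c(Y-cR_cY)\le c(y_i-cR_cy_i)=cR_cAy_i\le v+\sum_j|cR_cAy_j-Ay_j|.$$

Pair this with $0\le\zeta\in D(A')$ and let $c\to\infty$. For the minimum, change signs. ∎

## 3. The Optimal Control Problem

Let $K$ be a nonempty compact metric space. A control is a measurable map $u:\Omega\to K$. The functions $f$ and $F$ are measurable in $t$ and continuous in $(x,u)$. For $x$ in bounded sets they are bounded and Lipschitz in $x$, uniformly in $(u,t)$. We often suppress the argument $t$.

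Fix bounded measurable functions $x_\pm$ and $\lambda_\pm$ with $\operatorname{ess\,inf}(x_+-x_-)>0$ and $\lambda_-\le\lambda_+$. Put $I(t)=[x_-(t),x_+(t)]$, and let $\mathcal X$ be the set of measurable $x$ with $x(t)\in I(t)$ a.e. The hypotheses are as follows.

**(H1)** The functions $x_\pm$ and $\lambda_\pm$ are barriers:

$$Ax_-\le\min_u f(x_-,u),\qquad Ax_+\ge\max_u f(x_+,u),$$

$$A'\lambda_-\le\inf_{I(t)}\partial_xH^0(\cdot,\lambda_-),\qquad A'\lambda_+\ge\sup_{I(t)}\partial_xH^0(\cdot,\lambda_+).$$

The infimum and supremum are taken over difference quotients on $I(t)$, so $H^0$ need not be differentiable.

**(H2)** At least one of the following holds:

- (a) the sets $\{(f(x,u,t),r):u\in K,\ r\le F(x,u,t)\}$ are convex;
- (b) $\omega$ is nonatomic and $R_c$ is compact.

**(H3)** $H^0(\cdot,\lambda,t)$ is convex on $I(t)$ whenever $\lambda_-(t)\le\lambda\le\lambda_+(t)$.

A pair $(x,u)$ is *admissible* if $x\in\mathcal X\cap D(A)$ and (1.2) holds. By Lemma 1, every control belongs to an admissible pair. Thus, if (1.2) is uniquely solvable, as assumed in [8], the requirement $x\in\mathcal X$ is no restriction. We write $V$ for the supremum of $J$ over admissible pairs, and call such a pair *optimal* if it attains $V$.

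For diffusion operators (H2) is automatic. When $b=0$, (H1) is easily met:

- In the parabolic case, if $|f|\le L(1+|x|)$, take $x_\pm=\pm(2e^{L\tau}-1)$ and $\lambda_\pm=\pm(e^{L'(T-\tau)}-1)$ with $L'$ large.
- In the elliptic case, if $f+\delta x$ is nonincreasing in $x$ for some $\delta>0$, take constants of large modulus.

One may also take $\lambda_-=0$ if $F$ is nondecreasing in $x$, and $\lambda_+=0$ if $F$ is nonincreasing. With these choices, (H3) holds in each of the following cases, whatever the dependence on $u$:

- $F$ is convex and $f$ is affine in $x$, as with $f=u(1-x)-\delta x$;
- $F$ is convex and nondecreasing, and $f$ is convex;
- $F$ is convex and nonincreasing, and $f$ is concave, as with $F=-x-k(u)$ and $f=g(t)+x(1-x)-ux$.

## 4. Derivation of Necessary Conditions

Assume (A) and (H1)–(H3). The letter $C$ denotes constants depending only on the data. The main step assigns to every $x\in\mathcal X$, admissible or not, a multiplier that increases with $x$.

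**Lemma 3.** *For each $\varepsilon>0$ there is an order-preserving map $\Lambda:\mathcal X\to D(A')$ such that $\lambda=\Lambda x$ satisfies $\lambda_-\le\lambda\le\lambda_+$, $|A'\lambda|\le C$, and*

$$H^0(x,\lambda)-xA'\lambda\le\min_{z\in I(t)}\big[H^0(z,\lambda)-zA'\lambda\big]+\varepsilon\quad\text{a.e.}, \tag{4.1}$$

$$\int_\Omega\big[H^0(x,\lambda)-xA'\lambda\big]\,d\omega\le V+\varepsilon. \tag{4.2}$$

*Proof.* For $0<\delta<1$ put $x^\delta_\pm=(1-\delta)x+\delta x_\pm$ and

$$q(x,\lambda,t)=\frac{H^0(x_+^\delta,\lambda,t)-H^0(x_-^\delta,\lambda,t)}{x_+^\delta-x_-^\delta}.$$

On the barrier intervals, $q$ is bounded by $C$, Lipschitz in $\lambda$, and nondecreasing in $x$ by (H3). By (H1) and Lemma 1, the equation $A'\lambda=q(x,\lambda,t)$ has a least solution $\lambda=\Lambda x$ between the barriers, and $\Lambda$ preserves order.

The convex function $z\mapsto H^0(z,\lambda)-qz$ takes equal values at $x^\delta_\pm$. It therefore has a minimum point between them, within $C\delta$ of $x$. This gives (4.1) with error $C\delta$.

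We claim that there is an admissible pair $(y,u)$ with

$$\int_\Omega\big[H^0(y,\lambda)-H(y,u,\lambda)\big]\,d\omega\le C\delta. \tag{4.3}$$

The claim implies

$$V\ge J(y,u)=\int_\Omega\big[H(y,u,\lambda)-yA'\lambda\big]d\omega\ge\int_\Omega\big[H^0(x,\lambda)-xA'\lambda\big]d\omega-C\delta,$$

so a small $\delta$ proves the lemma.

Suppose first that (H2)(a) holds. The function

$$g(z,t)=\delta^{-1}\big[H^0(z,\lambda(t)+\delta,t)-H^0(z,\lambda(t),t)\big]$$

is Lipschitz in $z$ and lies between $\min_uf$ and $\max_uf$. Lemma 1 gives $y\in\mathcal X\cap D(A)$ with $Ay=g(y,\cdot)$. Let $u_0$ and $u_1$ maximize $H(y,\cdot,\lambda)$ and $H(y,\cdot,\lambda+\delta)$, respectively. Then

$$f(y,u_0)\le g(y)\le f(y,u_1),\qquad H(y,u_i,\lambda)\ge H^0(y,\lambda)-C\delta.$$

By (H2)(a) and measurable selection, some control $u$ satisfies $f(y,u)=g(y)$ and the same lower bound on $H$. This proves (4.3).

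Now suppose that (H2)(b) holds. We use a device from the theory of decomposable sets [9]. For a fixed large $c$, the functions

$$\mathcal T(y,u)=R_c(f(y,u)+cy),\qquad y\in\mathcal X,\ u\text{ a control},$$

lie in a compact convex set $Q\subset\mathcal X$. Cover $Q$ by open $L^2$ balls of radius $\delta$ with centers $y_1,\dots,y_M\in Q$. Take a subordinate continuous partition of unity $\beta_i$, and controls $u_i$ maximizing $H(y_i,\cdot,\lambda)$.

Lyapunov's convexity theorem gives increasing measurable sets $E_s$, $0\le s\le1$, with $E_0=\emptyset$, $E_1=\Omega$, and $\int_{E_s}h=s\int_\Omega h$ for $h=1$ and each $h=|y_i-y_j|$. For $y\in Q$, put $\sigma_i=\sum_{j\le i}\beta_j(y)$ and define $u_y=u_i$ on $E^i=E_{\sigma_i}\setminus E_{\sigma_{i-1}}$.

The map $y\mapsto\mathcal T(y,u_y)$ is continuous from $Q$ to $Q$. By Schauder's theorem it has a fixed point $y$, and $(y,u_y)$ is admissible. Choose $j$ with $\beta_j(y)>0$. The left side of (4.3) is at most

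$$C\sum_i\int_{E^i}|y-y_i|\,d\omega\le C\|y-y_j\|_1+C\sum_i\beta_i(y)\|y_j-y_i\|_1\le C\delta.\qquad∎$$

A *costate field* is a bounded, jointly measurable function $\ell(x,t)$, defined for $x\in I(t)$ and nondecreasing in $x$. For such a field put

$$\Phi_\ell(x)=\int_\Omega\big[H^0(x,\ell(x,t),t)-\ell(x,t)Ax\big]\,d\omega .$$

**Theorem 1.** *Assume (A) and (H1)–(H3), and let $(x^*,u^*)$ be optimal. There is a costate field $\ell$ such that $\lambda^*(t)=\ell(x^*(t),t)$ belongs to $D(A')$ and*

$$H(x^*,u^*,\lambda^*,t)=H^0(x^*,\lambda^*,t)\quad\text{a.e.}, \tag{4.4}$$

$$\Phi_\ell(x)\le\Phi_\ell(x^*)\quad\text{for all }x\in\mathcal X\cap D(A). \tag{4.5}$$

*If $f$, $F$ and $H^0$ are differentiable in $x$, then also*

$$A'\lambda^*=\partial_xH(x^*,u^*,\lambda^*,t)\quad\text{a.e. on }\{x_-<x^*<x_+\}. \tag{4.6}$$

*Proof.* Write $\psi(x,v,\lambda)=H^0(x,\lambda)-\lambda v$, which is convex in $\lambda$. Put $v^*=Ax^*$ and $F^*=F(x^*,u^*)$. Then $\psi(x^*,v^*,\lambda)\ge F^*$ for every $\lambda$.

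Fix $\varepsilon>0$, take $\Lambda$ from Lemma 3, and put $\lambda^\varepsilon=\Lambda x^*$. By (4.2) and optimality, the nonnegative function

$$\rho_\varepsilon=\psi(x^*,v^*,\lambda^\varepsilon)-F^*=H^0(x^*,\lambda^\varepsilon)-H(x^*,u^*,\lambda^\varepsilon)$$

has integral at most $\varepsilon$.

*Step 1: finitely many competitors.* Let $x_1,\dots,x_N\in\mathcal X\cap D(A)$, with repetitions allowed. At each $t$, sort the pairs $(x_i,Ax_i)$ by their first entries, breaking ties by a fixed ordering of the indices. This gives pairs $(X_k,v_k)$ with $X_1\le\dots\le X_N$. Define

$$(X_k^\pm,v_k^\pm)=\begin{cases}(X_k,v_k)&\text{where }\pm(X_k-x^*)>0,\\ (x^*,v^*)&\text{elsewhere,}\end{cases}\qquad \lambda_k^\pm=\Lambda X_k^\pm .$$

Since $\Lambda$ preserves order,

$$\lambda_1^-\le\dots\le\lambda_N^-\le\lambda^\varepsilon\le\lambda_1^+\le\dots\le\lambda_N^+. \tag{4.7}$$

Consider the list formed by $x_1,\dots,x_N$ and $N$ copies of $x^*$. The function $\sum_{k\ge j}X_k^+$ is the maximum of all sums of $N-j+1$ members of this list. The function $\sum_{k\le j}X_k^-$ is the minimum of all sums of $j$ members. By Lemma 2,

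$$A\sum_{k\ge j}X_k^+\le\sum_{k\ge j}v_k^+,\qquad A\sum_{k\le j}X_k^-\ge\sum_{k\le j}v_k^- .$$

Testing these inequalities with the consecutive differences in (4.7) and summing gives

$$\sum_{k,\pm}\big(A'(\lambda_k^\pm-\lambda^\varepsilon),X_k^\pm\big)\le\sum_{k,\pm}(\lambda_k^\pm-\lambda^\varepsilon,v_k^\pm).$$

Moreover, $\sum_{k,\pm}X_k^\pm=\sum_ix_i+Nx^*$ lies in $D(A)$. Its image under $A$ is $\sum_k(v_k^++v_k^-+d_k)$, where $d_k=(v_k-v^*)\mathbf 1_{\{X_k=x^*\}}$. Applying (4.2) to each $X_k^\pm$, we obtain

$$\sum_k\int_\Omega\big[\psi(X_k^+,v_k^+,\lambda_k^+)+\psi(X_k^-,v_k^-,\lambda_k^-)-\lambda^\varepsilon d_k\big]d\omega\le2N(V+\varepsilon).$$

Let $l_k$ equal $\lambda_k^+$, $\lambda^\varepsilon$ or $\lambda_k^-$ according as $X_k$ is greater than, equal to or less than $x^*$. Then $l_1\le\dots\le l_N$. In each of the three cases, the inequality $\psi(x^*,v^*,\cdot)\ge F^*$ shows that the bracket is at least $\psi(X_k,v_k,l_k)+F^*-\rho_\varepsilon$. Hence

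$$\frac1N\sum_k\int_\Omega\psi(X_k,v_k,l_k)\,d\omega\le V+3\varepsilon .$$

The functions $X_k$ and $l_k$ do not depend on how ties were broken. Let $\bar l_i(t)$ be the mean of $l_k(t)$ over those $k$ with $X_k(t)=x_i(t)$. Averaging over the $N!$ orderings of the indices and using convexity in $\lambda$, we get

$$\frac1N\sum_i\int_\Omega\psi(x_i,Ax_i,\bar l_i)\,d\omega\le V+3\varepsilon. \tag{4.8}$$

Put $x_0=x^*$ and $\bar l_0=\lambda^\varepsilon$. Then $\bar l_i\le\bar l_j$ on $\{x_i\le x_j\}$ for $0\le i,j\le N$.

*Step 2: all competitors.* Let $\mathcal P$ be the set of maps $P:\mathcal X\to L^2$ such that $\lambda_-\le Px\le\lambda_+$ and

$$Px\le Py\quad\text{a.e. on }\{x\le y\},\qquad x,y\in\mathcal X. \tag{4.9}$$

This set is convex, and it is compact in the product of the weak topologies. For $x\in\mathcal X\cap D(A)$, the function $\phi_x(P)=\int\psi(x,Ax,Px)\,d\omega$ is bounded, convex and lower semicontinuous on $\mathcal P$. Let $\mathcal P_\varepsilon$ be the compact convex subset on which $Px^*=\lambda^\varepsilon$.

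For the family in Step 1, define

$$(Px)(t)=\max\{\bar l_i(t):0\le i\le N,\ x_i(t)\le x(t)\},$$

with value $\lambda_-(t)$ if the set is empty. Then $P\in\mathcal P_\varepsilon$ and $Px_i=\bar l_i$. By (4.8), every finite convex combination of the $\phi_x$ with rational weights has minimum at most $V+3\varepsilon$ on $\mathcal P_\varepsilon$. Boundedness extends this to real weights. The Minimax Theorem gives $P_\varepsilon\in\mathcal P_\varepsilon$ with $\phi_x(P_\varepsilon)\le V+3\varepsilon$ for all $x$.

The functions $\lambda^\varepsilon$ and $A'\lambda^\varepsilon$ are uniformly bounded, and $A'$ is closed. We can therefore choose $\varepsilon_j\downarrow0$ and $\lambda^*\in D(A')$ such that

$$\lambda^{\varepsilon_j}\rightharpoonup\lambda^*,\qquad A'\lambda^{\varepsilon_j}\rightharpoonup A'\lambda^*,\qquad \rho_{\varepsilon_j}\to0\ \text{ a.e.}$$

A cluster point $P$ of $(P_{\varepsilon_j})$ satisfies $Px^*=\lambda^*$ and $\phi_x(P)\le V$ for all $x$.

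*Step 3: the field.* For rational $r\in[0,1]$ put $y_r=x_-+r(x_+-x_-)$. For rational $q$ put

$$z_q(t)=\sup\{y_r(t):(Py_r)(t)<q\},$$

with value $x_-(t)$ if the set is empty. Let $\mathcal Z$ be the countable family of all $y_r$ and $z_q$. Then

$$\ell(x,t)=\sup\{(Pz)(t):z\in\mathcal Z,\ z(t)\le x\}$$

is a costate field.

Fix $x\in\mathcal X$, and discard a null set so that (4.9) holds everywhere for members of $\mathcal Z\cup\{x\}$. Clearly $\ell(x(t),t)\le(Px)(t)$. Suppose a rational $q$ lies strictly between these two numbers. Then $(Py_r)(t)<q$ exactly when $y_r(t)\le x(t)$, so $z_q(t)=x(t)$. This gives $\ell(x(t),t)\ge(Pz_q)(t)=(Px)(t)$, a contradiction.

Thus $Px=\ell(x,\cdot)$ a.e., and $\Phi_\ell\le V$. Now

$$V=\int_\Omega\big[H(x^*,u^*,\lambda^*)-\lambda^*Ax^*\big]d\omega\le\Phi_\ell(x^*)\le V,$$

which proves (4.4) and (4.5).

*Step 4: the adjoint equation.* Fix $t$ outside a null set, with $x^*(t)$ interior to $I(t)$. Let $(\bar\lambda,\bar q)$ be any limit point of $(\lambda^{\varepsilon_j}(t),A'\lambda^{\varepsilon_j}(t))$. By (4.1), $\bar q=\partial_xH^0(x^*,\bar\lambda)$.

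Since $\rho_{\varepsilon_j}(t)\to0$, the nonnegative function $H^0(\cdot,\bar\lambda)-H(\cdot,u^*,\bar\lambda)$ vanishes at $x^*$. Hence $\bar q=\partial_xH(x^*,u^*,\bar\lambda)$. It follows that

$$A'\lambda^{\varepsilon_j}-\partial_xH(x^*,u^*,\lambda^{\varepsilon_j})\to0$$

boundedly a.e. on $\{x_-<x^*<x_+\}$. Since $\partial_xH$ is affine in $\lambda$, taking weak limits gives (4.6). ∎

## 5. Sufficiency Conditions

The converse is the usual verification argument. It needs neither positivity nor convexity.

**Theorem 2.** *If an admissible pair $(x^*,u^*)$ satisfies (4.4) and (4.5) for some costate field $\ell$, with $\lambda^*=\ell(x^*,\cdot)$, then it is optimal. Consequently, under (A) and (H1)–(H3), the existence of such a field is necessary and sufficient for optimality.*

*Proof.* For every admissible $(x,u)$,

$$J(x,u)=\int_\Omega\big[H(x,u,\ell(x,t))-\ell(x,t)Ax\big]d\omega\le\Phi_\ell(x)\le\Phi_\ell(x^*)=J(x^*,u^*).\qquad∎$$

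If $\ell(x,t)=\lambda^*(t)$ with $\lambda^*\in D(A')$, then $\Phi_\ell(x)=\int[H^0(x,\lambda^*)-xA'\lambda^*]\,d\omega$. For differentiable $H^0$ concave in $x$, the maximum principle then implies (4.5). This is the argument of [8]. For strictly convex $H^0$ that integrand has no interior maximum, so the dependence of $\ell$ on $x$ is essential.

**Example.** Let $A=1-\Delta$ with Neumann conditions, $f=u\in[-1,1]$, $F=x^2+x$ and $I(t)=[-2,2]$. Both $(x,u,\lambda)=(1,1,3)$ and $(-1,-1,-1)$ satisfy (4.4) and (4.6). The field $\ell=x+2$ gives

$$\Phi_\ell(x)=\int_\Omega(2-|\nabla x|^2)\,d\omega .$$

So the first solution is optimal. The second has $J=0$ and is not.

## 6. Pointwise Conditions

In this section $A$ is a diffusion operator (2.1). Let $\Sigma$ consist of the face $\tau=T$ in the parabolic case, together with the lateral boundary in the Dirichlet case.

A *test pair* consists of smooth functions $S(x,t)\in\mathbb R$ and $\varphi(x,t)\in\mathbb R^d$ on $\mathbb R\times\overline\Omega$ such that:

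- $S_{xx}\ge0$ and $S(0,t)=0$ everywhere, and $S_x(0,t)=0$ on $\Sigma$;
- on the lateral boundary, $\varphi(0,t)=0$ in the Dirichlet case and $\varphi(\cdot,t)=0$ in the Neumann case.

Thus $S_x$ is a smooth costate field. With derivatives in $t$ taken at fixed $x$, define

$$\mathcal H(x,p,u,t)=H(x,u,S_x,t)-S_x\,b\cdot p-ap\cdot(\nabla S_x+S_{xx}p)+S_\tau+\operatorname{div}\varphi+\varphi_x\cdot p .$$

Let $\mathcal H^0(t)$ be the supremum of $\mathcal H$ over $(x,p,u)\in I(t)\times\mathbb R^d\times K$. For $x\in\mathcal X\cap D(A)$ and any control $u$, the chain rule and the divergence theorem give

$$\int_\Omega\mathcal H(x,\nabla x,u,t)\,d\omega=\int_\Omega\big[F+S_x(f-Ax)\big]d\omega+\int_{\{\tau=T\}}S(x,t)\,d\xi. \tag{6.1}$$

The last term is nonnegative. Hence $V\le\int\mathcal H^0\,d\omega$ for every test pair.

Let $\mathcal M$ be the set of measures $\mu=d\omega\otimes\mu_t$, where $\mu_t$ is a probability measure on $I(t)\times\mathbb R^d\times K$ and $\int|p|^2d\mu<\infty$. We write $\langle\cdot\rangle$ for integration against $\mu_t$. Call $\mu\in\mathcal M$ a *relaxed process* if

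$$\int(\mathcal H-F)\,d\mu\ge0\quad\text{for every test pair.} \tag{6.2}$$

Maximizing $\int F\,d\mu$ subject to (6.2) is a linear program of the kind studied in [12].

The next lemma takes the place of Lemma 2. Put $\Gamma(z)=\varepsilon\log(1+e^{z/\varepsilon})$ and $\chi=\Gamma'$. Then $\chi$ increases strictly from $0$ to $1$, and

$$0\le\Gamma(z)-z\chi(z)\le\varepsilon. \tag{6.3}$$

**Lemma 4.** *Let $\mu$ be a relaxed process and $0<\theta<1$. Define $s(t)$ by $\langle\chi(x-s)\rangle=\theta$. Then*

$$\int\chi(x-s)\,(xA'\zeta-\zeta f)\,d\mu\le\varepsilon\|A'\zeta\|_1\quad\text{for }0\le\zeta\in D(A'), \tag{6.4}$$

$$\int(xA'\zeta-\zeta f)\,d\mu=0\quad\text{for all }\zeta\in D(A'). \tag{6.5}$$

*Proof.* Define the constant $s_0$ by $\chi(-s_0)=\theta$. Then $x_-\le s-s_0\le x_+$. Put

$$Y=\langle\Gamma(x-s)\rangle+\theta(s-s_0)-\Gamma(-s_0).$$

By (6.3), $|Y-\langle x\chi(x-s)\rangle|\le\varepsilon$.

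*Spatial derivatives.* In (6.2) take $S=0$ and $\varphi=\pm\beta(t)(\gamma(x)-\gamma(0))$, with $\gamma$ smooth and $\beta$ a smooth compactly supported vector field. This gives

$$\nabla\langle\gamma(x)\rangle=\langle\gamma'(x)p\rangle \tag{6.6}$$

in distributions. In the Dirichlet case $\beta$ need not vanish on the lateral boundary. There (6.6) holds across that boundary if we extend $\mu_t$ by putting $x=0$ and $p=0$ outside $\mathcal O$.

We claim that, with $\chi$ and $\chi'$ evaluated at $x-s$,

$$\nabla s=\frac{\langle\chi'p\rangle}{\langle\chi'\rangle},\qquad\nabla Y=\langle\chi p\rangle. \tag{6.7}$$

To see this, mollify $\mu_t$ in $t$, which preserves (6.6). For the mollified measures, (6.7) follows from the implicit function theorem. The corresponding functions $s$ are uniformly bounded, so the denominators are bounded away from zero and the gradients are bounded in $L^2_{\rm loc}$. For almost every $t$, the mollified moments converge locally uniformly in the parameter $s$. Hence (6.7) passes to the limit.

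In particular $\nabla s,\nabla Y\in L^2(\Omega)$. In the Dirichlet case the extension of $Y$ vanishes outside $\mathcal O$. So $Y\in L^2(0,T;\mathcal E)$ in both cases.

*An inequality for $Y$.* We use the time regularization of Landes [15]. Let $s_h$ solve

$$h\,\partial_\tau s_h=s-s_h,\qquad s_h|_{\tau=0}=s_0 .$$

In the elliptic case let $s_h=s$. The functions $s_h$ lie in $H^1(\Omega)$ and are uniformly bounded in $L^\infty$. As $h\to0$, $s_h\to s$ and $\nabla s_h\to\nabla s$ in $L^2$.

Let $\zeta\ge0$ be smooth and vanish on $\Sigma$. Put

$$G_h(x,t)=\Gamma(x-s_h)+\theta(s_h-s_0)-\Gamma(-s_0),\qquad S=\zeta\,[G_h(x,t)-G_h(0,t)].$$

Inequality (6.2) holds for $(S,0)$, as one sees by approximating $s_h$ in $H^1$ by uniformly bounded smooth functions. Since $\zeta G_h(0,t)$ vanishes at $\tau=0$ and at $\tau=T$,

$$\int S_\tau\,d\mu=\int\zeta_\tau G_h\,d\mu+\int_\Omega\zeta\,\frac{s-s_h}{h}\,\big(\theta-\langle\chi(x-s_h)\rangle\big)\,d\omega .$$

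The last integrand is nonpositive, by the definition of $s$ and the monotonicity of $\chi$. Drop it, let $h\to0$, and use (6.7). The result is

$$\int_\Omega\big[-Y\zeta_\tau+a\nabla Y\cdot\nabla\zeta+\zeta b\cdot\nabla Y\big]d\omega\le\int\zeta\chi f\,d\mu-\int\zeta\chi'\,ap\cdot(p-\nabla s)\,d\mu .$$

By (6.7), $\langle\chi'(p-\nabla s)\rangle=0$. The last integral therefore equals $\int\zeta\chi'a(p-\nabla s)\cdot(p-\nabla s)\,d\mu$, which is nonnegative and can be dropped.

The remaining inequality extends to $0\le\zeta\in D(A')$ by density. In the parabolic case, extend $\zeta$ by zero past $T$, translate and mollify in $\tau$, and take Bernstein polynomials in $\tau$. Then approximate their nonzero coefficients in $\mathcal E$ by smooth nonnegative functions.

By (2.2) we obtain $(A'\zeta,Y)\le\int\zeta\chi f\,d\mu$, which gives (6.4). For (6.5), use $S=\pm\zeta x$ and $\nabla\langle x\rangle=\langle p\rangle$ in the same way. ∎

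**Theorem 3.** *Let $A$ be a diffusion operator (2.1), and assume (H1) and (H3). Then*

$$V=\inf_{(S,\varphi)}\int_\Omega\mathcal H^0\,d\omega=\max\Big\{\int F\,d\mu:\ \mu\text{ a relaxed process}\Big\}. \tag{6.8}$$

*An admissible pair $(x^*,u^*)$ is optimal if and only if there are test pairs $(S_j,\varphi_j)$ such that*

$$\mathcal H_j^0(t)-\mathcal H_j(x^*,\nabla x^*,u^*,t)\to0\quad\text{in }L^1(\Omega)$$

*and, in the parabolic case, $\int_{\{\tau=T\}}S_j(x^*,t)\,d\xi\to0$.*

*Proof.* We first show that every relaxed process satisfies $\int F\,d\mu\le V$.

Fix $N$ and $\varepsilon$. For $1\le k<N$, let $s_k$ be the function in Lemma 4 with $\theta=1-k/N$. Now write $s_0=-\infty$ and $s_N=+\infty$, and put

$$w_k=\chi(x-s_{k-1})-\chi(x-s_k),\qquad 1\le k\le N.$$

These weights are nonnegative, sum to one, and satisfy $\langle w_k\rangle=1/N$. Let $X_k$ be the projection of $s_k$ onto $I(t)$.

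If $\eta$ is a random variable with distribution function $\chi$, then $w_k$ is the probability that $s_{k-1}<x+\eta\le s_k$. On that event, $|x-X_k|\le|\eta|+X_k-X_{k-1}$. Since $\mathbb E|\eta|\le2\varepsilon$,

$$\sum_k\langle w_k|x-X_k|\rangle\le2\varepsilon+(x_+-x_-)/N. \tag{6.9}$$

The functions $\lambda_k=\Lambda X_k$ from Lemma 3 increase with $k$, and

$$\sum_kw_k\lambda_k=\lambda_1+\sum_{k=1}^{N-1}\chi(x-s_k)(\lambda_{k+1}-\lambda_k).$$

The same identity holds with $A'\lambda_k$ in place of $\lambda_k$. Lemma 4 therefore gives $\sum_k\int w_k(xA'\lambda_k-\lambda_kf)\,d\mu\le CN\varepsilon$. Using $F\le H^0(x,\lambda_k)-\lambda_kf$, then (6.9), then (4.2), we obtain

$$\begin{aligned}\int F\,d\mu&\le\sum_k\int w_k\big[H^0(x,\lambda_k)-xA'\lambda_k\big]d\mu+CN\varepsilon\\&\le\frac1N\sum_k\int_\Omega\big[H^0(X_k,\lambda_k)-X_kA'\lambda_k\big]d\omega+C(N\varepsilon+1/N)\\&\le V+C(N\varepsilon+1/N).\end{aligned}$$

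Let $\varepsilon\to0$ and then $N\to\infty$.

Next let $\Pi$ be the convex cone of test pairs with $S_{xx}>0$. It contains $(x^2/2,0)$. For each pair in $\Pi$ there are $c_1,c_2>0$ with $\mathcal H\le c_1-c_2|p|^2$ for $x\in I(t)$.

For Young measures, a Carathéodory integrand that is bounded below and has compact sublevel sets defines a narrowly lower semicontinuous functional with compact sublevel sets [7]. This applies to $-\int\mathcal H\,d\mu$ on $\mathcal M$. Measurable selection gives $\sup_{\mathcal M}\int\mathcal H\,d\mu=\int\mathcal H^0\,d\omega$. By the Minimax Theorem there is $\bar\mu\in\mathcal M$ with

$$\inf_\Pi\int\mathcal H\,d\bar\mu=\inf_\Pi\int_\Omega\mathcal H^0\,d\omega\ge V.$$

The function $\mathcal H-F$ is linear in the test pair. Scaling shows that $\bar\mu$ satisfies (6.2) on $\Pi$ and that the left side above equals $\int F\,d\bar\mu$. Adding small multiples of $(x^2/2,0)$ extends (6.2) to all test pairs. Thus $\bar\mu$ is a relaxed process, and $\int F\,d\bar\mu\le V$.

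This proves (6.8). The criterion for optimality follows from (6.1) and (6.8). ∎

## 7. Sharpness of the Convexity Condition

Let $A=-\Delta$ with Dirichlet conditions on a bounded Lipschitz domain $\Omega\subset\mathbb R^n$, $n\ge2$, and put $R=A^{-1}$. Given $W\in C^2(\mathbb R)$, consider the problems

$$f=g(t)+e(t)u,\qquad F=\kappa(t)W(x)-r(t)u,\qquad K=[0,1], \tag{7.1}$$

where $g,e,r,\kappa\in L^\infty$ and $\kappa\ge0$. Hypothesis (H1) holds with $x_\pm=\pm(1+R(|g|+|e|))$ and $\lambda_\pm=\pm LR1$ for large $L$.

**Theorem 4.** *The following are equivalent.*

1. *$W$ is convex or concave.*
2. *In every problem (7.1), each optimal pair satisfies (4.4) and (4.5) for some costate field.*
3. *In every problem (7.1), $V=\inf_{(S,\varphi)}\int\mathcal H^0\,d\omega$.*

*Proof.* If $W$ is convex, apply Theorems 1 and 3.

Suppose $W$ is concave. An optimal pair exists by weak compactness. Its first order condition is (4.4) with $\lambda^*=R(\kappa W'(x^*))$. By concavity, the constant map $\Lambda\equiv\lambda^*$ has all the properties in Lemma 3 except (4.1). The proofs of (4.4), (4.5) and (6.8) use (H3) only through those properties. Thus statement 1 implies statements 2 and 3.

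Now suppose $W$ is neither convex nor concave. Choose $\alpha_\pm\in\mathbb R$ and $\rho,\gamma>0$ such that

$$\gamma\le\pm W''\le1/\gamma\quad\text{on }[\alpha_\pm,\alpha_\pm+\rho].$$

Take disjoint closed balls $E,B_+,B_-$ in $\Omega$, and $x_0\in C_c^\infty(\Omega)$ equal to $\alpha_\pm$ on $B_\pm$. Put $g=Ax_0$. Let $e$ be a positive multiple of $\mathbf 1_E$, so small that $z=Re\le\rho$.

The set $\Omega\setminus E$ is connected. By Harnack's inequality there is $C_0$ with $\sup_{B_-}h\le C_0\inf_{B_+}h$ for every $h=R(e\phi)$ with $\phi\ge0$. Let $\nu$ be the indicator of a small ball concentric with $B_-$, normalized to have integral one. Put

$$\kappa=\nu+M\mathbf 1_{B_+}/|B_+|,\qquad M=C_0^2/\gamma^2 .$$

Let $\Psi(u)=\int\kappa W(x_0+R(eu))\,d\omega$. For $0\le u\le1$ and $h_i=R(e\phi_i)$ with bounded $\phi_i\ge0$,

$$\Psi''(u)[\phi_1,\phi_2]\ge M\gamma\inf_{B_+}h_1\inf_{B_+}h_2-\gamma^{-1}\sup_{B_-}h_1\sup_{B_-}h_2\ge0 .$$

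So the gradient $\Psi'(u)\in L^\infty$ is order-preserving in $u$. Choose $r=\int_0^1\Psi'(\sigma\mathbf 1)\,d\sigma$. Then

$$\Psi(u)-\Psi(0)=\int_0^1(\Psi'(\sigma u),u)\,d\sigma\le(r,u),$$

with equality for $u\equiv0$ and $u\equiv1$. Both of these controls are therefore optimal. Their states are $x_0$ and $x_0+z$.

For small $\eta>0$ put

$$y_0=x_0+\eta R\nu,\qquad y_1=x_0+z-\eta R\nu .$$

These functions belong to $\mathcal X\cap D(A)$, and $y_0\le y_1$ on $B_-$. For every costate field,

$$\begin{aligned}\Phi_\ell(y_0)+\Phi_\ell(y_1)&\ge J(y_0,0)+J(y_1,1)+\eta\big(\nu,\ell(y_1,\cdot)-\ell(y_0,\cdot)\big)\\&\ge J(y_0,0)+J(y_1,1).\end{aligned}$$

At $\eta=0$ the last expression equals $2V$, and its derivative is

$$\int_\Omega\kappa\big[W'(x_0)-W'(x_0+z)\big]R\nu\,d\omega\ge\gamma\,(\nu,R\nu)\min_{B_-}z-\frac{M\rho\,\|R1\|_\infty}{\gamma|B_+|}.$$

Since $n\ge2$, the Green function tends to infinity on the diagonal. Hence $(\nu,R\nu)\to\infty$ as the support of $\nu$ shrinks, while the other quantities on the right stay fixed. Choose $\nu$ so that the derivative is positive, and then fix a small $\eta$.

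There is now $\delta>0$ with $\sup\Phi_\ell\ge V+\delta$ for every costate field. So statement 2 fails. By (6.1), $\int\mathcal H^0\,d\omega\ge\sup\Phi_{S_x}$ for every test pair, so statement 3 fails too. ∎

## 8. Extensions

**I.** Theorems 1 and 2 allow boundary payoffs and boundary controls. Take $\Omega=\overline{\mathcal O}$ with the sum of volume and surface measure. The form $\int_{\mathcal O}(a\nabla x\cdot\nabla\zeta+\zeta b\cdot\nabla x)$ on $H^1(\mathcal O)$ defines an operator satisfying (A). On the boundary, (1.2) then prescribes the conormal derivative.

A terminal payoff in the parabolic case is included by adjoining the face $\tau=T$, with an unknown $x_T$ and the equation $x_T-x(T)=0$. The enlarged operator satisfies (A), but its resolvent is not compact, so (H2)(a) is required. In both constructions (H1)–(H3) refer to the enlarged space.

**II.** A vector state is covered by replacing $\Omega$ with $\Omega\times\{1,\dots,k\}$. Each diagonal operator must satisfy (A), and the off-diagonal entries of $A$ must be bounded nonpositive functions. Each component of $f$ and $F$ may depend only on its own state and its own control.

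**III.** Suppose only that $H^0+\kappa x^2/2$ is convex in $x$ for some constant $\kappa>0$. Given an admissible pair $(x^*,u^*)$, replace $F$ by $F+\kappa(x-x^*)^2/2$. If (A), (H1) and (H2) hold for the new problem, Theorems 1 and 2 give a necessary and sufficient condition for the estimate

$$J(x,u)\le J(x^*,u^*)-\tfrac\kappa2\|x-x^*\|_2^2$$

to hold for all admissible pairs.
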